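# Exact values of the integrality gap of the Complete Metric formulation of the Steiner Tree Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we consider the Complete Metric (CM) formulation of Bernardelli, Vercesi, Gualandi, Mastrolilli and Gambardella, and we ask how large its integrality gap can be when only the number of terminals, or only the number of Steiner nodes, is kept small. For $n$ nodes and $t$ terminals, let $\kappa=\min\{t-1,n-t\}$. We prove that the gap is $1$ if $\kappa\le2$, exactly $10/9$ if $\kappa=3$, and at least $9/8$ if $\kappa\ge4$. Our main contribution consists of two tight upper bounds. The first covers three Steiner nodes and any number of terminals, and also holds for the bi-directed cut (BCR) formulation. The second covers four terminals and any number of Steiner nodes, and fails for BCR. As a consequence, the conjectured bound of $10/9$ for instances with at most ten nodes holds for CM up to eight nodes and fails at nine.

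## 1 Introduction

Let $G=(V,E)$ be a complete graph on $n$ nodes with metric edge costs $c$, and let $T\subseteq V$ be a set of $t\ge2$ *terminals*. The other nodes are the *Steiner nodes*. The Steiner Tree Problem asks for a cheapest tree containing $T$, and we write $\mathrm{STP}(G)$ for its cost.

Fix a root $r\in T$ and replace each edge by two opposite arcs of the same cost. Let $\delta^-(W)$ and $\delta^+(W)$ be the arcs entering and leaving $W$. The polytope $P_{BCR}(n,t)$ consists of the arc vectors $x\ge0$ with $x_{uv}+x_{vu}\le1$ and

$$x(\delta^-(W))\ge1,\qquad W\subseteq V\setminus\{r\},\ W\cap T\ne\emptyset. \tag{1}$$

The polytope $P_{CM}(n,t)$ of [Ber+24] consists of the arc vectors $0\le x\le1$ that satisfy (1) and

$$x(\delta^-(r))=0,\qquad x(\delta^-(v))\le1\quad(v\ne r), \tag{2}$$

$$2x(\delta^-(v))\le x(\delta^+(v))\quad(v\notin T). \tag{3}$$

Constraint (3) is justified because some optimal tree has degree at least three at each of its Steiner nodes. We denote by $\alpha^{CM}_{n,t}$ the supremum of $\mathrm{STP}(G)/\min\{c^\top x: x\in P_{CM}(n,t)\}$ over metric instances, and define $\alpha^{BCR}_{n,t}$ likewise.

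Over all $n$ and $t$, the gap of BCR is at least $6/5$ [Vic20] and at most $1.898$ [PT26]. BCR is exact for $t=n$ [Edm67] and for $t=2$ [GM93], and the Steiner tree polytope with one Steiner node is described in [Pro92]. Vicari [Vic20, Theorem 1.5] proved that, for $t\le3$, the relaxation given by $x\ge0$, (1) and $x(\delta^-(v))\le x(\delta^+(v))$ for $v\notin T$ is exact. Hence CM is exact for $t\le3$.

For the next cases, the best earlier upper bounds we know are $3/2$ for four terminals [GB93] and $991/732\approx1.354$ for three Steiner nodes. The latter follows from results on Steiner claw-free instances [FKOS16; HJS23].

In [Ber+24], the gaps are computed by vertex enumeration for $n\le5$ and bounded from below by heuristics for $n\le10$. The authors conjecture that both gaps equal $1$ for $n=6$, and that the largest gap for $n\le10$ is $10/9$. We ask a question that enumeration cannot reach: *what is the gap when one of $t$ and $n-t$ is small and the other is arbitrary?*

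**Main Contributions.** Our answer is symmetric in the number of non-root terminals and the number of Steiner nodes.

**Theorem 1.** *Let $2\le t\le n$ and $\kappa=\min\{t-1,n-t\}$. Then*

$$\alpha^{CM}_{n,t}=1\ \text{ if }\kappa\le2,\qquad \alpha^{CM}_{n,t}=\frac{10}9\ \text{ if }\kappa=3,\qquad \alpha^{CM}_{n,t}\ge\frac98\ \text{ if }\kappa\ge4.$$

*Moreover, $\alpha^{BCR}_{n,t}=\alpha^{CM}_{n,t}$ whenever $n-t\le3$.*

The new ingredients are the following.

1. We prove in Theorem 2 that every fractional vertex of the undirected version of BCR has at least three fractional nodes, and we determine the node values when there are exactly three.
2. We deduce in Theorem 3 that BCR and CM are exact with two Steiner nodes and have gap at most $10/9$ with three. This proves the conjecture for $n=6$.
3. We prove in Theorem 4 that CM has gap at most $10/9$ with four terminals. This separates the two formulations, since $\sup_n\alpha^{BCR}_{n,4}\ge9/8$ [Vic20, Theorem 1.3].

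Table 1 shows the outcome in the range explored in [Ber+24].

**Table 1.** Values of $\alpha^{CM}_{n,t}$ for $6\le n\le10$.

| $n$ | $t=3$ | $t=4$ | $t=5$ | $t=6$ | $t=7$ | $t\ge8$ |
|---|---|---|---|---|---|---|
| 6 | 1 | 1 | 1 | 1 | – | – |
| 7 | 1 | 10/9 | 1 | 1 | 1 | – |
| 8 | 1 | 10/9 | 10/9 | 1 | 1 | 1 |
| 9 | 1 | 10/9 | ≥ 9/8 | 10/9 | 1 | 1 |
| 10 | 1 | 10/9 | ≥ 9/8 | ≥ 9/8 | 10/9 | 1 |

**Outline.** Section 2 gives the lower bounds. Section 3 treats few Steiner nodes, and Section 4 treats four terminals and completes the proof of Theorem 1. We close with some open questions.

## 2 Lower bounds for fixed $n$ and $t$

The graphs in this section are not new. They are combination networks, for which the ratio $9/8$ is known in network coding [Li+05; MLL12]. The link between network coding and BCR is due to [AC04]. We only check that the instances also work for CM.

**Lemma 1.** *If $3\le k\le\kappa$, then $\alpha^{CM}_{n,t}$ and $\alpha^{BCR}_{n,t}$ are at least $(k+2)(k-1)/k^2$. This is $10/9$ for $k=3$ and $9/8$ for $k=4$.*

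*Proof.* Take terminals $r,a_1,\dots,a_k$ and Steiner nodes $v_1,\dots,v_k$. Give cost $1$ to the edges $\{r,v_i\}$ and to the edges $\{v_i,a_j\}$ with $i\ne j$. Give cost $2$ to all other edges.

Put $x=1/(k-1)$ on the $k^2$ arcs $(r,v_i)$ and $(v_i,a_j)$, $i\neq j$. Each $a_j$ is reached by $k-1$ arc-disjoint paths, so (1) holds. Each $v_i$ has inflow $1/(k-1)$ and outflow $1$. Thus $x$ lies in both polytopes, and it costs $k^2/(k-1)$.

A tree with at least two Steiner nodes has at least $k+2$ edges. A tree whose only Steiner node is $v_i$ has $k+1$ edges, and those at $a_i$ cost $2$. A tree without Steiner nodes costs $2k$. Hence $\mathrm{STP}(G)\ge k+2$.

To reach the prescribed $n$ and $t$, attach the missing nodes to $r$ by edges of cost $\varepsilon$ and take the metric closure. Put $x=1$ on the arcs from $r$ to the new terminals, and let $\varepsilon\to0$. ∎

**Observation 1.** For $k=4$ the instance has nine nodes, so the conjecture for $n\le10$ fails for both formulations. The point $x$ has entries $1/3$, while the search of [Ber+24] for $n\ge9$ was confined to half-integer vertices.

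## 3 Integrality gap with at most three Steiner nodes

### 3.1 An undirected formulation

For $y\in\mathbb R^V$, $z\in\mathbb R^E$ and $X\subseteq V$, let $\sigma(X)=y(X)-z(E(X))$, where $E(X)$ is the set of edges inside $X$. Define

$$Q(V,T)=\{(y,z): z\ge0,\ \ y_a=1\ (a\in T),\ \ \sigma(V)=1,\ \ \sigma(X)\ge y_v\ (v\in X\subseteq V)\}.$$

These constraints imply $0\le z_{uv}\le y_v\le1$. We use two known facts.

- For $c\ge0$, the minimum of $c^\top z$ over $Q(V,T)$ equals the minimum of $c^\top x$ over all $x\ge0$ satisfying (1) [GM93]. It is therefore a lower bound on the values of both BCR and CM.
- $Q(V,V)$ is the spanning tree polytope [Edm71].

**Theorem 2.** *Let $(y,z)$ be a vertex of $Q(V,T)$ such that $F=\{v:0<y_v<1\}$ has at most three nodes. Then one of the following holds.*

*(i) $F=\emptyset$, and $z$ is the incidence vector of a tree containing $T$.*

*(ii) $|F|=3$, $z(E(F))=0$, and every $v\in F$ has $y_v=1/2$ and $z(\delta(v))\ge3/2$.*

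Deleting the nodes with $y_v=0$ and declaring those with $y_v=1$ to be terminals gives a vertex of the corresponding smaller polytope. If $F=\emptyset$, the second fact gives (i). In the next subsection we therefore assume $F=V\setminus T\ne\emptyset$.

### 3.2 Properties of the fractional vertices

We begin with a standard uncrossing argument (see, e.g., [LRS11]). Throughout, the variables of terminals are fixed to $1$, and those of edges outside the support of $z$ are fixed to $0$.

Call $X$ *tight* if it meets $T$ and $\sigma(X)=1$. Two sets *cross* if they share a terminal and neither contains the other. Let $\mathcal L$ be a maximal family of pairwise non-crossing tight sets. It contains $V$ and each single terminal, and inclusion makes it a tree rooted at $V$.

Let $Z\in\mathcal L$ not be a single terminal, and let $Z_1,\dots,Z_m$ be its children. They partition the terminals of $Z$, but they may share Steiner nodes. Write $A=Z\cap F$ and $A_i=Z_i\cap F$. We say that $Z$ *owns* the support edges inside $Z$ that have an end in $T$ and lie inside no child. If $O_Z$ is the set of these edges, then

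$$\sigma(Z)-\sum_i\sigma(Z_i)=\sigma(A)-\sum_i\sigma(A_i)-z(O_Z). \tag{4}$$

Put $g=\sigma-1$. Let $I\subseteq\{1,\dots,m\}$ be nonempty, and let $\bigcup_{i\in I}A_i\subseteq B\subseteq F$. The set $B\cup\bigcup_{i\in I}Z_i$ has $\sigma\ge1$, so the same count gives

$$g(B)\ge\sum_{i\in I}g(A_i). \tag{5}$$

**Lemma 2.** *The restriction of $(y,z)$ to $F$ and $E(F)$ is the unique solution of the following system:*

*(a) $g(A)=\sum_{i=1}^m g(A_i)$, for each $Z$ as above that owns no edge;*

*(b) $g(B)=g(\{v\})$, for each $v\in B\subseteq F$ for which this holds at $(y,z)$.*

*Proof.* We first show that the equations $\sigma(Z)=1$, $Z\in\mathcal L$, imply $\sigma(X)=1$ for every tight $X$. Otherwise, take a counterexample $X$ that crosses as few members of $\mathcal L$ as possible. By maximality, it crosses some $Y\in\mathcal L$.

The quantity $\sigma(X)+\sigma(Y)-\sigma(X\cap Y)-\sigma(X\cup Y)$ is the total value of the edges between $X\setminus Y$ and $Y\setminus X$. So $X\cap Y$ and $X\cup Y$ are tight, none of those edges is in the support, and one of $X\cap Y$, $X\cup Y$ is again a counterexample. Every member of $\mathcal L$ that crosses it also crosses $X$, while $Y$ does not cross it. This contradicts the choice of $X$.

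By (4), the restriction of $(y,z)$ solves the system. Suppose there is another solution, and extend it by the old values on the edges with an end in $T$. Go through $\mathcal L$ from the leaves to the root. If $Z$ owns an edge, adjust that edge so that $\sigma(Z)=1$. This affects only $Z$ and its ancestors. If $Z$ owns no edge, then $\sigma(Z)=1$ follows from (4) and (a).

The constraints $\sigma(X)\ge y_v$ with $v\in F$ and $X\cap T\neq\emptyset$ are slack at $(y,z)$. We have therefore found a second solution of all constraints active at $(y,z)$, which is impossible at a vertex. ∎

Call $B\subseteq F$ *stable* if $\sigma(B)\le\sigma(B')$ whenever $B\subseteq B'\subseteq F$. Every set occurring in the system is stable, by (5) for (a) and by the constraints of $Q(V,T)$ for (b).

Call an equation *branching* if it is of type (a) with $m\ge2$. In such an equation, (5) with $B=A$ and one index $j$ omitted gives

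$$g(A_j)\ge0,\quad\text{and hence }|A_j|\ge2. \tag{6}$$

Every other equation has the form $\sigma(B)=\sigma(B')$ with $B\subseteq B'$.

**Lemma 3.** *We have $z(E(F))=0$.*

*Proof.* Suppose not. We find a tree $K$ of support edges inside $F$ whose node and edge incidence vector solves the system. Since that vector is integer, this contradicts Lemma 2. For such a vector, $\sigma(B)$ becomes the number $\sigma_K(B)$ of components that $K$ induces on $B$.

Suppose first that some $v\in F$ has $z(\delta(v)\cap E(F))>y_v$. Then $v$ is joined by support edges to two other nodes of $F$. Let $K$ be this path. Since $\sigma(F)<\sigma(F\setminus\{v\})$, the set $F\setminus\{v\}$ is not stable and occurs in no equation. On every other nonempty subset of $F$ we have $\sigma_K=1$. The empty set occurs only in trivial equations, because $\sigma$ is positive on nonempty sets. Thus $K$ solves the system.

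If there is no such $v$, then $\sigma$ is nondecreasing on subsets of $F$. Let $K$ be a single support edge $\{u,v\}\subseteq F$. Now $\sigma_K(B)$ is $1$ if $B$ meets $K$ and $0$ otherwise. The branching equations hold by (6), since $|F|\le3$. An equation $\sigma(B)=\sigma(B')$ with $B\subseteq B'$ could fail for $K$ only if $B$ misses $K$ and $B'$ contains, say, $u$. But then

$$\sigma(B')-\sigma(B)\ge\sigma(B\cup\{u\})-\sigma(B)\ge z_{uv}>0,$$

so that equation is not in the system. ∎

*Proof of Theorem 2.* By Lemma 3, $g(B)=y(B)-1$ for $B\subseteq F$, and only the branching equations are nontrivial. For $v\in F$, the unit vector at $v$ cannot solve them, so some $A_j$ in a branching equation misses $v$. By (6), it follows that $|F|=3$ and that $g\ge0$ on all three pairs.

Call $B$ *heavy* if $g(B)>0$. By (5), no heavy $A_i$ is contained in another heavy $A_j$ of the same equation. So if an equation has several heavy $A_i$, they are distinct pairs and $A=F$.

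- If there are exactly two, the equation gives $y_v=1$ for their common node $v$, a contradiction.
- If there are three, then every set of size at least two is heavy. Every branching equation then consists of the three pairs and reads $y(F)=2$, which contradicts uniqueness.

Thus each branching equation has at most one heavy $A_i$. Number the children so that $A_2,\dots,A_m$ are not heavy, which makes them pairs with $y(A_j)=1$. Then $g(A)=g(A_1)$, so $A=A_1$, and the equation reduces to $\sum_{j\ge2}(y(A_j)-1)=0$. Since the system determines three unknowns, each of the three pairs occurs as some $A_j$ with $j\ge2$. Hence $y=1/2$ on $F$.

Fix $v\in F$. The members of $\mathcal L$ containing $v$ form a subtree rooted at $V$. Whenever a pair containing $v$ occurs as $A_j$ with $j\ge2$, this subtree has the branch $Z_j$ in addition to $Z_1$. There are two such pairs, so the subtree has at least three leaves, and no two leaves share a terminal.

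For each leaf $X$, the inequality $\sigma(X\setminus\{v\})\ge1=\sigma(X)$ shows that the edges from $v$ to $X\cap T$ have total value at least $1/2$. Therefore $z(\delta(v))\ge3/2$. ∎

### 3.3 The value of the gap

**Theorem 3.** *If $n-t\le3$, then $\alpha^{BCR}_{n,t}$ and $\alpha^{CM}_{n,t}$ are at most $10/9$. If moreover $n-t\le2$ or $t\le3$, they equal $1$.*

*Proof.* Take a vertex $(y,z)$ of $Q(V,T)$ that minimizes $c^\top z$. In case (i) of Theorem 2, both relaxations are exact on the instance. In case (ii) we have $n-t=3$ and $t+\frac12=z(E)\ge\frac92$, so $t\ge4$. This proves the second claim.

In case (ii), let $\{v,a\}$ be a cheapest edge with $v\in F$ and $a\in T$, and let $\ell$ be its cost. Then $c^\top z\ge9\ell/2$.

Increase both $y_v$ and $z_{va}$ by $1/2$. No value $\sigma(X)$ decreases, $\sigma(V)$ stays $1$, and $\sigma(X)$ grows by $1/2$ when $v\in X\subseteq F$. The new point thus lies in $Q(V,T\cup\{v\})$. This polytope has two Steiner nodes, so its vertices are trees by Theorem 2. Hence

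$$\mathrm{STP}(G)\le c^\top z+\frac\ell2\le\frac{10}9\,c^\top z.\qquad∎$$

## 4 Integrality gap with four terminals

**Theorem 4.** *For every $n$, we have $\alpha^{CM}_{n,4}\le10/9$.*

Scale the costs so that $\mathrm{STP}(G)=10$. We must show that every $x\in P_{CM}(n,4)$ costs at least $9$.

In this section $a,b,p,q$ denote the four terminals in any order. We write $d_a(u)=c_{ua}$, with $c_{uu}=0$, and $\mathrm{st}(X)$ for the cost of a cheapest tree containing $X$. A function $\theta:V\to\mathbb R$ is *Lipschitz* if $\theta(u)-\theta(v)\le c_{uv}$ for all $u,v$. Minima and medians of Lipschitz functions are Lipschitz.

### 4.1 A certificate for the CM formulation

Chakrabarty, Devanur and Vazirani [CDV11] bound BCR from below by embedding the nodes into a simplex without expanding distances. We follow this idea, and show that Constraint (3) pays for additive errors in the embedding.

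**Definition 1 (Certificate).** A *certificate* consists of a Lipschitz function $\theta_{ab}$ for each unordered pair of terminals such that, with $H_a=\theta_{ab}+\theta_{ap}+\theta_{aq}$:

- (C1) $\theta_{ab}+\theta_{pq}=9$ and $\theta_{ab}\le d_a+d_b$;
- (C2) $H_a(a)\le9$ and $H_a\le2d_a+11$;
- (C3) $H_a(u)-H_a(v)\le2c_{uv}+3$ for all $u,v\in V$.

**Lemma 4.** *If a certificate exists, then $c^\top x\ge9$ for every $x\in P_{CM}(n,4)$.*

*Proof.* **Step 1: extension to all subsets of $T$.** Put $\varphi_a=(H_a-9)/2$. By (C1), $\varphi_a+\varphi_b=\theta_{ab}$ and $\sum_a\varphi_a=9$. Define the Lipschitz functions

$$\theta_a(u)=\min\Big\{d_a(u),\ \min_{v\in V}\big(\varphi_a(v)+\tfrac52+c_{uv}\big)\Big\},$$

and let $e_a=\theta_a-\varphi_a$. By (C3), at each node either $\theta_a=d_a$ or $e_a\ge1$. We claim that

$$-1\le e_a\le\tfrac52,\qquad e_a+e_b\ge0,\qquad \sum_a e_a\ge1. \tag{7}$$

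The bounds on $e_a$ follow from (C2) and from the choice $v=u$. The second inequality follows from (C1) if $\theta_a=d_a$ and $\theta_b=d_b$. Otherwise one of its terms is at least $1$ and the other is at least $-1$. The third follows from $\sum_a d_a\ge10$ if $\theta_a=d_a$ for all $a$. Otherwise one term is at least $1$, and the other three have nonnegative sum by the second inequality.

Set $\theta_{T\setminus\{a\}}=9-\theta_a$, $\theta_\emptyset=2$ and $\theta_T=7$. Then

$$\theta_S(u)+\theta_{T\setminus S}(v)-9\le c_{uv}\qquad(S\subseteq T,\ u,v\in V). \tag{8}$$

**Step 2: labelling the arcs.** By (1), for each terminal $a\ne r$ there is a unit flow $\xi^a\le x$ from $r$ to $a$. Let $\xi^r=0$.

View the arc $(u,v)$ as the interval $(0,x_{uv}]$. Give a point $\tau$ of this interval the label $S=\{a:\xi^a_{uv}\ge\tau\}$ at $u$, and the label $T\setminus S$ at $v$. Let $\mu_u(S)$ be the total length labelled $S$ at $u$.

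Put $y_r=1$, and $y_u=x(\delta^-(u))$ for $u\ne r$. By (1) and (2), $y=1$ on $T$, and the entries of $x$ sum to $y(V)-1$. Flow conservation gives

$$\sum_{S\ni a}\mu_u(S)=\xi^a(\delta^+(u))+x(\delta^-(u))-\xi^a(\delta^-(u))=\begin{cases}y_u,&u\ne a,\\0,&u=a.\end{cases} \tag{9}$$

Integrating (8) over all arcs, we obtain

$$c^\top x\ge\sum_{u}\sum_S\mu_u(S)\theta_S(u)-9\,(y(V)-1).$$

It therefore suffices to prove that every node $u$ satisfies

$$\sum_S\mu_u(S)\theta_S(u)\ge9y_u. \tag{10}$$

In the remaining steps, all functions are evaluated at $u$.

**Step 3: $u$ is a terminal $a$.** Here $\theta_a\le0$, so (7) gives $\theta_b\ge\theta_{ab}$ for $b\neq a$ and $\sum_{b\ne a}\theta_b\ge10$. Since $H_a\le9$, there are numbers $\beta_b\in[\theta_{ab},\theta_b]$, $b\ne a$, with sum $9$.

Every $S\subseteq T\setminus\{a\}$ satisfies $\theta_S\ge\sum_{b\in S}\beta_b$. This is clear for $|S|\le1$. For the other sets, $\theta_{bp}=9-\theta_{aq}\ge9-\beta_q$ and $\theta_{T\setminus\{a\}}\ge9$. By (9), only such labels occur at $u$, and the left side of (10) is at least $\sum_b\beta_b=9$.

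**Step 4: $u$ is a Steiner node.** Let $\pi=\min\{2,\sum_a e_a\}\in[1,2]$. We choose numbers $f_a$ with

$$e_a-\pi\le f_a\le e_a,\qquad f_a+f_b\ge0,\qquad \sum_a f_a=\pi. \tag{11}$$

If $\sum_a e_a\le2$, take $f_a=e_a$. Otherwise $\pi=2$, and we take $f_a=\min\{e_a,\lambda\}$, with $\lambda$ chosen to make the sum $2$. Then $\lambda\ge1/2$, so $e_a-f_a\le2$. If $f_a+f_b<0$, then by (7) we may assume that $f_a=e_a$ and $f_b=\lambda<-e_a\le1$. This gives $2\le e_a+3\lambda<2\lambda<2$, a contradiction. So (11) holds.

For every $S\subseteq T$ we now have

$$\theta_S\ge\pi+\sum_{a\in S}(\varphi_a+f_a-\pi).$$

Indeed, for $S=\emptyset$, $\{a\}$, $\{a,b\}$, $T\setminus\{a\}$ and $T$, this inequality reduces respectively to

$$\pi\le2,\qquad f_a\le e_a,\qquad f_p+f_q\ge0,\qquad e_a\le f_a+\pi,\qquad \pi\ge1.$$

By Constraint (3), $\sum_S\mu_u(S)=x(\delta^-(u))+x(\delta^+(u))\ge3y_u$. Together with (9), this shows that the left side of (10) is at least $3\pi y_u+(9-3\pi)y_u=9y_u$. ∎

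### 4.2 Prices on the terminals

To build a certificate, we first divide the value $9$ among the terminals. We use weights on the partitions produced by Kruskal's algorithm, as in the dual of the partition relaxation of [KPT11]. The numbering of the terminals below is unrelated to the choice of the root.

**Lemma 5.** *The terminals can be numbered $1,\dots,4$ so that there are numbers $R_1=R_2\ge R_3\ge R_4\ge0$ with $R_2+R_3+R_4=9$, and vectors in $\mathbb R^T$ of the form*

$$\psi_1=(0,R_2,R_3,R_4),\qquad \psi_2=(R_2,0,R_3,R_4),\qquad \psi_4=(R_4,R_2,R_3,0),$$

$$\psi_3=(R_3,R_2,0,R_4)\quad\text{or}\quad\psi_3=(R_2,R_3,0,R_4),$$

*with the following properties:*

- *(P1) $\psi_a(S)-\psi_b(S)\le c_{ab}$ for all $S\subseteq T$;*
- *(P2) $\psi_a(X)\le\mathrm{st}(X)$ whenever $a\in X\subsetneq T$.*

*Proof.* Run Kruskal's algorithm on the terminals. Let $w_4\le w_3\le w_2$ be the costs of the chosen edges, so that $w_2+w_3+w_4\ge10$. Let $\Pi_m$ be the partition into $m$ parts just before the edge of cost $w_m$ is added. Terminals separated by $\Pi_m$ are at distance at least $w_m$. Number the terminals so that $\Pi_3=14|2|3$ and $\Pi_2$ is $134|2$ or $14|23$.

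For $m=2,3,4$, put

$$R_m=\min\{\max\{w_m-\rho,0\},h\}.$$

Starting from $\rho=0$ and $h=w_2$, first raise $\rho$ to $1$ and then lower $h$, stopping as soon as the three numbers sum to $9$. Then $R_m\le w_m$. Moreover, for each $m$, either $R_m\ge w_m-1$, or $\rho=1$ and $R_m=h\ge3$.

Give $\Pi_m$ the weight $R_m-R_{m+1}$, where $R_5=0$. Let $\psi_a(b)$ be the total weight of the partitions in which $b$ is the smallest element of a part not containing $a$. This yields the displayed vectors.

A partition contributes to $\psi_a(S)-\psi_b(S)$ only if it separates $a$ from $b$, and then it contributes at most its weight. If $\Pi_m$ is the coarsest such partition, the total is at most $R_m\le w_m\le c_{ab}$. This proves (P1). Taking $S=\{b\}$ gives (P2) for $|X|=2$.

Now let $X=T\setminus\{q\}$, and let $m$ be the index of the first Kruskal edge at $q$. The other two edges, with indices $i<j$, each merge two parts that meet $X$. Counting the parts that meet $X$ in each partition gives $\psi_a(X)\le R_i+R_j$.

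All three distances in $X$ are at least $w_j$, and two of them are at least $w_i$. A tree containing $X$ costs at least half their sum. It can also be extended to $q$ at cost $w_m$. Hence

$$\mathrm{st}(X)\ge\max\{w_i+w_j/2,\ 10-w_m\}.$$

If $R_m\ge w_m-1$, then $R_i+R_j=9-R_m\le10-w_m$. If $R_j=0$, then $R_i+R_j\le w_i$. In the remaining case $\rho=1$, $R_m\ge3$ and $0<R_j\le3$, so

$$w_i+\frac{w_j}2\ge R_i+1+\frac{R_j+1}2\ge R_i+R_j.\qquad∎$$

We will use repeatedly that $\psi_a(T)=9$, that $R_4\le3$, and that $R_4\le\psi_a(b)\le R_b$ for $a\ne b$.

### 4.3 Construction of the certificate

Define the Lipschitz functions $s_{ab}(u)=\mathrm{st}(\{u,a,b\})$ and

$$U_{ab}=\min\{s_{ab},\ d_a+\psi_a(b),\ d_b+\psi_b(a)\}.$$

We have $U_{ab}+U_{pq}\ge9$. Up to symmetry there are three combinations to check, and (P2) and (P1) handle the last two:

$$\begin{aligned}
s_{ab}+s_{pq}&\ge10,\\
s_{ab}+d_p+\psi_p(q)&\ge\mathrm{st}(\{a,b,p\})+\psi_p(q)\ge9,\\
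d_a+\psi_a(b)+d_p+\psi_p(q)&\ge\psi_a(b)+c_{ap}+\psi_p(\{p,q\})\ge9.
\end{aligned}$$

From now on $\{i,j,k\}=\{1,2,3\}$. Put $\gamma_{i4}=R_i+R_4/2$ and $\gamma_{jk}=9-\gamma_{i4}$, and define

$$\theta_{ab}=\operatorname{median}\{9-U_{pq},\ \gamma_{ab},\ U_{ab}\}.$$

These functions are Lipschitz, satisfy $\theta_{ab}+\theta_{pq}=9$, and obey

$$\min\{\gamma_{ab},U_{ab}\}\le\theta_{ab}\le U_{ab}. \tag{12}$$

Since $s_{ab}\le d_a+d_b$, Condition (C1) holds.

**Lemma 6.** *The functions $\theta_{ab}$ satisfy (C2).*

*Proof.* By (12), $\theta_{ab}\le d_a+\psi_a(b)$ for every $b\ne a$. Summing at the node $a$ gives $H_a(a)\le9$.

For the second inequality, choose $b=4$ if $a\ne4$, and $b=1$ if $a=4$. Then $\psi_a(b)=R_4$. For either order of the remaining terminals $p,q$, we have

$$\gamma_{aq}\le\psi_a(q)+R_4/2.$$

This is an equality for $a=4$. For $a\ne4$, it follows from $\gamma_{aq}=9-R_p-R_4/2$ and $R_p\ge\psi_a(p)$.

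Fix a node. If $\theta_{bp}\ge\gamma_{bp}$ there, then $\theta_{aq}\le\gamma_{aq}$, and so $H_a\le2d_a+9+R_4/2$. By symmetry and (12), we may thus assume that $\theta_{bp}=U_{bp}$ and $\theta_{bq}=U_{bq}$. Up to exchanging $p$ and $q$, three cases remain.

(a) $U_{bp}=d_p+\psi_p(b)$. Then

$$H_a=\theta_{ab}+\theta_{ap}+9-U_{bp}\le(d_a+R_4)+(d_a+d_p)+9-(d_p+R_4)=2d_a+9.$$

(b) $U_{bp}=d_b+\psi_b(p)$, and $U_{bq}$ equals $s_{bq}$ or $d_b+\psi_b(q)$. By (P2), $U_{bq}+d_a\ge\psi_b(\{a,q\})=9-\psi_b(p)$. Hence

$$H_a=\theta_{ab}+18-U_{bp}-U_{bq}\le(d_a+d_b)+18-(d_b+9-d_a)=2d_a+9.$$

(c) $U_{bp}=s_{bp}$ and $U_{bq}=s_{bq}$. Since $s_{bp}+s_{bq}+d_a\ge10$, we get

$$H_a\le(d_a+R_4)+18-(10-d_a)\le2d_a+11.\qquad∎$$

**Lemma 7.** *The functions $\theta_{ab}$ satisfy (C3).*

*Proof.* By (P2), $U_{ab}\ge\min\{\psi_a(b),\psi_b(a)\}$. This minimum is $R_4$ for the pair $\{i,4\}$ and $9-R_i-R_4$ for the pair $\{j,k\}$. Applying (12) to both pairs gives

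$$R_4\le\theta_{i4}\le R_i+R_4. \tag{13}$$

We next show that

$$\theta_{i4}+\theta_{j4}\ge9-R_k. \tag{14}$$

If $\theta_{i4}\ge\gamma_{i4}$, the sum is at least $R_i+R_4\ge9-R_k$, because $R_i+R_k\ge R_2+R_3$. The same holds for $j$, so we may assume that the sum equals $U_{i4}+U_{j4}$.

If $U_{i4}=d_i+\psi_i(4)$, we apply (P2) to each of the three terms defining $U_{j4}$ and obtain

$$d_i+U_{j4}\ge\min\{\psi_4(\{i,j\}),\ \psi_j(\{i,4\})\}\ge9-R_k.$$

The case $U_{j4}=d_j+\psi_j(4)$ is symmetric. Otherwise $U_{i4}\ge\psi_4(i)$ and $U_{j4}\ge\psi_4(j)$, and (14) follows again.

Fix $u,v\in V$, and let $\Delta_i=\theta_{i4}(u)-\theta_{i4}(v)$. By (13), $|\Delta_3|\le R_3$. By (13) and (14),

$$|\Delta_i+\Delta_j|\le R_1+R_2+R_3+2R_4-9=9-R_3.$$

Two of the three differences have the same sign, so

$$\min_i|\Delta_i|\le\min\Big\{R_3,\frac{9-R_3}2\Big\}\le3.$$

For each $i$, exactly one term of $H_a$ is $\theta_{i4}$ or $9-\theta_{i4}$. Since every $|\Delta_i|$ is at most $c_{uv}$, we conclude that $H_a(u)-H_a(v)\le\sum_i|\Delta_i|\le2c_{uv}+3$. ∎

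*Proof of Theorem 4.* The functions $\theta_{ab}$ satisfy (C1), and Lemmas 6 and 7 give (C2) and (C3). By Lemma 4, the CM value is at least $9=\frac9{10}\mathrm{STP}(G)$. ∎

*Proof of Theorem 1.* Lemma 1 gives the lower bounds for both formulations. The upper bounds follow from Theorem 3 when $n-t\le3$, from [Vic20, Theorem 1.5] when $t\le3$, and from Theorem 4 when $t=4$. ∎

## 5 Conclusion and future works

We have determined all pairs $(n,t)$ for which the CM formulation is exact, and all those for which its gap is $10/9$. Among the pairs with $n\le10$, only $(9,5)$, $(10,5)$ and $(10,6)$ remain without an exact value.

For $\kappa\ge4$ we have proved only a lower bound, and three questions arise. First, is the gap exactly $9/8$ when $\kappa=4$? Second, is it always unchanged when $t-1$ and $n-t$ are exchanged? Our two upper bounds have unrelated proofs and do not explain this symmetry. Third, does Theorem 4 still hold if the factor $2$ in (3) is replaced by $1$? Step 4 of Lemma 4 is the only place in its proof where that factor is used.
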